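\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\w}{\bm{w}}
\newcommand{\uu}{\bm{u}}
\newcommand{\vv}{\bm{v}}
\newcommand{\y}{\bm{y}}
\newcommand{\z}{\bm{z}}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\HH}{\bm{H}}
\newcommand{\J}{\bm{J}}
\newcommand{\K}{\bm{K}}
\newcommand{\B}{\bm{B}}
\newcommand{\M}{\bm{M}}
\newcommand{\PP}{\bm{P}}
\newcommand{\I}{\bm{I}}
\newcommand{\X}{\bm{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\diag}{diag}

\title{Reparameterizing Mirror Descent\\ by One Matrix Multiplication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
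A continuous-time mirror descent update can often be simulated by gradient descent on other parameters. Amid and Warmuth proved this under a condition relating two Hessians and a Jacobian. We observe that their condition provides a left inverse of the backpropagation step, and that multiplying one update by this matrix gives the other. The resulting proof does not pass through natural gradient descent and does not depend on the loss. The original proof is already short, so the saving on the basic implication is modest. The larger gain is that the same identity also yields the constrained theorem without Lagrange multipliers, and the reverse direction without uniqueness of solutions. We also derive their minimum-norm theorem for tempered updates from a single inequality, without KKT conditions.
\end{abstract}

\section{Introduction}
Mirror descent \citep{ny,kw} takes its gradient steps on a transformed copy $f(\w)$ of the weight vector $\w$, where the \emph{link} $f=\nabla F$ is the gradient of a strictly convex function. Its continuous-time version (CMD), with loss $L$ and learning rate $\eta>0$, is
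\begin{equation}\label{eq:w}
  \dot f(\w(t))=-\eta\,\nabla L(\w(t))\,.
\end{equation}
The identity link gives gradient descent (GD), and the logarithm gives the unnormalized exponentiated gradient update (EGU). Now write $\w=q(\uu)$ and train $\uu$ with a second link $g=\nabla G$:
\begin{equation}\label{eq:u}
  \dot g(\uu(t))=-\eta\,\nabla (L\circ q)(\uu(t))\,.
\end{equation}
The main theorem of \citet[Theorem~2]{aw}\footnote{Theorem numbers refer to the arXiv version. The factor $\eta$ in \eqref{eq:u} is missing from the statement there, but is present in the proof.} says that the two updates move $\w$ in the same way whenever
\begin{equation}\label{eq:cond}
  \HH_F^{-1}(q(\uu))=\J_q(\uu)\,\HH_G^{-1}(\uu)\,\J_q(\uu)^\top
  \quad\text{for all }\uu\,.
\end{equation}

\paragraph{Contributions}
Backpropagation through $q$ multiplies a vector by $\J_q^\top$. We read \eqref{eq:cond} as saying that the matrix which converts $\dot g$ into $\dot f$ undoes this multiplication.
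\begin{itemize}
\item We prove the main theorem by applying this matrix to both sides of \eqref{eq:u}. The vector being backpropagated is arbitrary and need not be a gradient (Theorem~\ref{thm:main}).
\item Two other choices of that vector give the reverse direction (Proposition~\ref{prop:lift}) and the constrained version (Theorem~\ref{thm:con}).
\item We prove the minimum-norm theorem of the same paper from one inequality that holds at every temperature in $[0,1]$ (Theorem~\ref{thm:norm}).
\end{itemize}

\paragraph{Previous work}
The case of EGU and GD is due to \citet{akin} and \citet{winnow}. For the general theorem, \citet{aw} first show that every CMD update is a natural gradient update. They then convert \eqref{eq:u} to that form, push it forward through $q$, and convert back. The shortest later derivations that we know, in the introductions of \citet{li} and \citet{vega}, take the same route in the special case where \eqref{eq:u} is GD. Our proof rests on the same chain rule as theirs. It streamlines that computation, and we do not claim a new mechanism. Discrete-time versions are studied by \citet{ghai}.

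In geometric language, \eqref{eq:cond} makes $q$ a Riemannian submersion, and the curve in Proposition~\ref{prop:lift} is the classical horizontal lift \citep[see][]{hermann}. We use none of that theory.

Theorem~\ref{thm:norm} starts from the standard fact that the transformed weights move within the row space of the data \citep[see][]{gunasekar}. For EGU, the small-initialization limit is analyzed by \citet{woodworth}, and \citet{wind} show that it selects the minimum $\mathrm L_1$-norm solution of largest entropy. \citet{chou} obtain a bound of the same order as our \eqref{eq:rate} for a closely related flow. The last two papers also prove convergence in time, which we assume, as Amid and Warmuth do. Our contribution to this part is the short argument.

\paragraph{Some basic notation}
A dot denotes the time derivative along a curve, so $\dot f(\w)=\frac{d}{dt}f(\w(t))$. Jacobians are written $\J_q$ and Hessians $\HH_F$. When arguments are dropped, $\HH_F$ is evaluated at $\w=q(\uu)$, while $\J_q$ and $\HH_G$ are evaluated at $\uu$. Scalar functions act on vectors coordinatewise, and $0\log0=0$.

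\section{Continuous-time Mirror Descent}\label{sec:cmd}
Let $F$ and $G$ be strictly convex and continuously differentiable on convex domains $\cC\subseteq\RR^d$ and $\cU\subseteq\RR^k$, with $k\ge d$. Let $q:\cU\to\cC$ and $L:\cC\to\RR$. We assume what is needed to write down \eqref{eq:w}--\eqref{eq:cond}: the maps $f$, $g$, $q$ and $L$ are differentiable, and the two Hessians are invertible. A \emph{solution} of an update is a differentiable curve that satisfies it. We do not require $q$ to be injective.

For a differentiable constraint $\psi(\w)=\bm 0$ whose Jacobian has full row rank, the \emph{projected} CMD update of \citet{aw} is
\begin{equation}\label{eq:proj}
  \dot f(\w)=-\eta\,\PP_\psi\nabla L(\w)\,,\qquad
  \PP_\psi=\I_d-\J_\psi^\top\big(\J_\psi\HH_F^{-1}\J_\psi^\top\big)^{-1}\J_\psi\HH_F^{-1}\,.
\end{equation}
The matrix $\PP_{\psi\circ q}$ is given by the same formula with $\I_k$, $\HH_G$ and $\J_{\psi\circ q}=\J_\psi\J_q$.

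\section{Reparameterization}
We state the main theorem with an arbitrary vector $\z$ in place of $-\eta\nabla L$.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:cond}. Let $\uu(t)$ be a differentiable curve in $\cU$ and let $\w(t)=q(\uu(t))$. At any time, and for any $\z\in\RR^d$,
\begin{equation}\label{eq:key}
  \dot g(\uu)=\J_q^\top\z
  \quad\Longrightarrow\quad
  \dot f(\w)=\z\,.
\end{equation}
In particular, if $\uu$ solves \eqref{eq:u}, then $\w$ solves \eqref{eq:w}.
\end{theorem}

\begin{proof}
Multiply the left equation by $\K=\HH_F\J_q\HH_G^{-1}$. The chain rule gives $\K\dot g(\uu)=\HH_F\J_q\dot\uu=\dot f(\w)$, and \eqref{eq:cond} says that $\K\J_q^\top=\I_d$. Since $\nabla(L\circ q)=\J_q^\top\nabla L$, the last claim is the case $\z=-\eta\nabla L(\w)$.
\end{proof}

This proves everything established in Theorem~2 of \citet{aw}, for all $k\ge d$ and every $G$. If \eqref{eq:w} has a unique solution from its starting point, then $q(\uu(t))$ is that solution for as long as $\uu(t)$ exists. When $k=d$, the matrix $\K$ is invertible, so the multiplication can be undone and \eqref{eq:key} is an equivalence.

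\begin{example}[EGU as GD with $k$ parameters per weight]
Take $d=1$, $f(w)=\log w$, $g(\uu)=\uu$ and $q(\uu)=\frac14\|\uu\|_2^2$ on the positive orthant of $\RR^k$. Then $\J_q^\top=\uu/2$ and $\K=\uu^\top/(2w)$, so $\K\J_q^\top=1$. Multiplying the GD update $\dot\uu=-\frac\eta2L'(w)\,\uu$ by $\K$ gives $\frac{d}{dt}\log w=-\eta L'(w)$.
\end{example}

With a merely continuous gradient, \eqref{eq:w} can have several solutions from one starting point. Then it is natural to ask whether \eqref{eq:u} produces each of them. The original proof does not address this question. To answer it, we let $\z$ be a prescribed function of time.

We use Peano's theorem with continuation \citep[Chapter~II]{hartman}: if $\cU$ is open and $V$ is continuous on $[0,T)\times\cU$, then $\dot\uu=V(t,\uu)$ has a solution from any starting point on some interval $[0,T')$ with $T'>0$, where either $T'=T$ or the solution leaves every compact subset of $\cU$.

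\begin{proposition}\label{prop:lift}
Assume \eqref{eq:cond}, with $\cU$ open and $\HH_G$, $\J_q$, $\nabla L$ continuous. Let $\w$ solve \eqref{eq:w} on $[0,T)$ and let $q(\uu_0)=\w(0)$. Then \eqref{eq:u} has a solution with $\uu(0)=\uu_0$ and $q(\uu(t))=\w(t)$. It exists up to time $T$ or until it leaves every compact subset of $\cU$.
\end{proposition}

\begin{proof}
Set $\z(t)=-\eta\nabla L(\w(t))$ and solve $\dot\uu=\HH_G^{-1}(\uu)\J_q(\uu)^\top\z(t)$ from $\uu_0$. By \eqref{eq:key}, the curves $f(q(\uu(t)))$ and $f(\w(t))$ have the same derivative $\z(t)$. They agree at $t=0$, hence throughout. Strict convexity makes $f$ injective, so $q(\uu(t))=\w(t)$. The equation that we solved is therefore \eqref{eq:u}.
\end{proof}

The alternative in the last sentence of the proposition is unavoidable. With identity links, $q(\uu)=u_1$ on the open unit disc, $\eta L(w)=-w$ and $\uu_0=(0,\frac12)$, the curve $\uu$ leaves the disc while $w(t)=t$ is still inside $(-1,1)$.

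The constrained theorem \citep[Theorem~3]{aw} was originally proved by repeating a Lagrange multiplier derivation in the parameters $\uu$. Here it is one more choice of $\z$.

\begin{theorem}\label{thm:con}
Assume \eqref{eq:cond}. If $\uu$ solves $\dot g(\uu)=-\eta\,\PP_{\psi\circ q}\nabla(L\circ q)(\uu)$, then $\w=q(\uu)$ solves \eqref{eq:proj}.
\end{theorem}

\begin{proof}
Write $\B=\J_\psi(\w)$ and $\M=\J_q\HH_G^{-1}\J_q^\top=\HH_F^{-1}$. Then
\[
  \PP_{\psi\circ q}\,\J_q^\top
  =\J_q^\top\Big(\I_d-\B^\top\big(\B\M\B^\top\big)^{-1}\B\M\Big)
  =\J_q^\top\PP_\psi\,.
\]
Apply \eqref{eq:key} with $\z=-\eta\,\PP_\psi\nabla L(\w)$.
\end{proof}

If $\J_\psi$ is continuous, the proof of Proposition~\ref{prop:lift} applies to this $\z$ as well, and gives the reverse direction for the projected updates.

\section{Tempered Updates}
Fix a temperature $\tau\in[0,1]$, and put $r=1-\tau$ and $p=2-\tau$. For $\tau<1$, the tempered logarithm and exponential are
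\[
  \log_\tau x=\frac{x^r-1}{r}\,,\qquad \exp_\tau x=\max(1+rx,\,0)^{1/r}\,.
\]
For $\tau=1$ they are the usual $\log$ and $\exp$. Tempered EGU is the CMD update with link $\log_\tau$.

\subsection{Tempered EGU as GD}
On the positive orthant, Amid and Warmuth use $g(\uu)=\uu$ and $q(\uu)=(p\uu/2)^{2/p}$. Here $\J_q=\diag(\w^{\tau/2})$ and $\HH_F=\diag(\w^{-\tau})$. Thus $\K=\diag(\w^{-\tau/2})$ inverts $\J_q^\top$, and Theorem~\ref{thm:main} applies while the coordinates of $\uu$ are positive.

For $\tau=1$ they stay positive, since $\dot u_i$ is a continuous multiple of $u_i$ when $\nabla L$ is continuous. For $\tau<1$ a coordinate can reach zero, where the hypotheses of Section~\ref{sec:cmd} fail. We make no claim about the GD update after that time; see \citet{chou} for the non-uniqueness that can arise. The next result concerns the tempered update itself and allows weights to reach zero.

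\subsection{Minimum-norm Solutions}
Let $\X\in\RR^{N\times d}$, $L(\w)=\frac12\|\X\w-\y\|_2^2$ and $\cE=\{\vv:\X\vv=\y\}$. The two-sided tempered update, started at $\w_+=\w_-=\alpha\bm 1$, is given in integral form by $\w=\w_+-\w_-$ and
\[
  \w_\pm(t)=\exp_\tau\!\big((\log_\tau\alpha)\bm 1\pm\bth(t)\big)\,,\qquad
  \bth(t)=-\eta\,\X^\top\!\int_0^t\big(\X\w(s)-\y\big)\,ds\,.
\]
The following is Theorem~4 of \citet{aw}, with an explicit bound added. Their proof checks KKT conditions after substituting $\alpha=0$ into a formula that contains $1/(1-\tau)$. We work with $\alpha>0$, which lets us cover $\tau=1$ and take the limit in $t$ before the limit in $\alpha$.

\begin{theorem}\label{thm:norm}
Suppose that, for all small $\alpha>0$, the weights $\w(t)$ converge to a point $\w_\alpha\in\cE$ as $t\to\infty$. Then $\w_\alpha$ converges, as $\alpha\to0$, to a point of $\cE$ whose $\mathrm L_p$-norm is the minimum value $\mu=\min_{\vv\in\cE}\|\vv\|_p$. For $\tau<1$,
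\begin{equation}\label{eq:rate}
  \|\w_\alpha\|_p^{\,r}\le\mu^r+\|\alpha\bm 1\|_p^{\,r}\,.
\end{equation}
\end{theorem}

\begin{proof}
Fix $t$. The larger of $w_{+,i}$ and $w_{-,i}$, call it $m_i$, satisfies $\log_\tau m_i-\log_\tau\alpha=|\theta_i|$. The smaller lies in $[0,\alpha]$. Hence $|w_i|\le m_i\le|w_i|+\alpha$, and $w_i$ has the sign of $\theta_i$. Since $\bth$ lies in the row space of $\X$, any $\vv$ with $\X\vv=\X\w$ satisfies
\[
  \sum_i|w_i||\theta_i|=\bth^\top\w=\bth^\top\vv\le\sum_i|v_i||\theta_i|\,.
\]
Using the lower bound on $m_i$ on the left and the upper bound on the right gives
\begin{equation}\label{eq:one}
  \sum_i|w_i|\big(\log_\tau|w_i|-\log_\tau\alpha\big)
  \le\sum_i|v_i|\big(\log_\tau(|w_i|+\alpha)-\log_\tau\alpha\big)\,.
\end{equation}
Now let $\vv$ be any minimum-norm point of $\cE$. Apply \eqref{eq:one} to the pair $\w(t)$ and $\vv+\w(t)-\w_\alpha$, and let $t\to\infty$. By continuity, \eqref{eq:one} holds for $\w=\w_\alpha$ and $\vv$. From here on $\w=\w_\alpha$ and $n=\|\w\|_p\ge\mu$.

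\emph{Case $\tau<1$.} Multiply \eqref{eq:one} by $r$ and use $(a+\alpha)^r-\alpha^r\le a^r$. H\"older's inequality with exponents $p$ and $p/r$ then gives
\[
  n^{1+r}\le\sum_i|v_i||w_i|^r+\sum_i|w_i|\,\alpha^r
  \le\mu\,n^r+n\,\|\alpha\bm 1\|_p^{\,r}\,.
\]
As $\mu n^r\le\mu^rn$, dividing by $n$ proves \eqref{eq:rate}, which is trivial if $n=0$. So $\w_\alpha$ stays bounded as $\alpha\to0$, and every limit point is a minimum-norm point of $\cE$. That point is unique because $p>1$.

\emph{Case $\tau=1$.} Take $\alpha<1$. Inequality \eqref{eq:one} reads
\begin{equation}\label{eq:ent}
  \sum_i|w_i|\log|w_i|+(n-\mu)\log\frac1\alpha\le\sum_i|v_i|\log(|w_i|+\alpha)\,.
\end{equation}
The first sum is at least $n\log(n/d)$ by Jensen's inequality, and the last is at most $\mu\log(n+1)$. Therefore
\[
  0\le(n-\mu)\log\frac1\alpha\le\sup_{x\ge0}\big\{\mu\log(x+1)-x\log(x/d)\big\}<\infty\,.
\]
So $n\to\mu$, and again $\w_\alpha$ stays bounded and every limit point $\bar\w$ is a minimum-norm point of $\cE$.

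It remains to show that there is only one limit point, even if there are several minimum-norm points. Drop the nonnegative middle term of \eqref{eq:ent} and pass to the limit:
\[
  \sum_i|\bar w_i|\log|\bar w_i|
  \le\sum_{i:\,v_i\ne0}|v_i|\log|\bar w_i|
  \le\sum_i|v_i|\log|v_i|\,.
\]
The second step is the nonnegativity of relative entropy, which applies because $\|\bar\w\|_1=\|\vv\|_1$. Thus $\bar\w$ minimizes $\sum_i|v_i|\log|v_i|$ over the convex set of minimum-norm points. This set lies in one closed orthant, since two members with opposite signs in some coordinate would have a midpoint of smaller norm. The function is strictly convex on that orthant, so $\bar\w$ is unique.
\end{proof}

\section{Conclusion and Future Work}
The reparameterization theorem comes down to two identities, $\dot f=\K\dot g$ and $\K\J_q^\top=\I_d$. The first is the chain rule and the second is the hypothesis. Neither mentions the loss, which is why they also give the reverse direction and the constrained version. We leave two questions.
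\begin{itemize}
\item The matrix $\K$ is the Jacobian of $f\circ q\circ g^{-1}$. In a discrete step it is replaced by its average along the step, so the whole discrepancy between the two updates comes from the variation of $\K$. Does this give a shorter route to the regret bounds of \citet{ghai}?
\item Inequality \eqref{eq:one} uses the symmetric start $\w_+=\w_-$. Is there an equally short argument for unbalanced starting vectors, or for matrix parameters?
\end{itemize}

\end{document}
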